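# Uniquely Implementing Optimal Outcomes in Social Computing with Score-Based Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Q&A site typically pays each contributor a base reward and adds a bonus for the best answer. Ghosh and Hummel showed that, when effort is homogeneous, such a contest can make the designer's favorite *symmetric* strategy the only *symmetric* equilibrium. They also found unwanted asymmetric equilibria, and asked whether another mechanism can remove them.

We show that it suffices to let the base reward depend on who else contributed. Suppose that the winner is the contribution with the highest score, that scores are conditionally independent, and that the chance of winning increases strictly with quality. We give explicit nonnegative rewards under which the best of *all* strategy profiles is the *only* equilibrium. For the symmetric optimum the rewards depend only on the number of contributions, and the game is dominance solvable. Uniqueness of the symmetric optimum also holds under perfect ranking. For strictly monotone rankings that do not come from scores, we obtain uniqueness by judging a random pair of agents or, for the symmetric optimum, under a slope condition. Finally, we extend the result for strictly monotone score rankings to endogenous effort, provided that at least two agents are meant to participate and that the ranking responds to effort at a rate bounded away from zero. Steep effort costs are allowed if base rewards can be negative.

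## 1 Introduction

Online Q&A forums reward their users with virtual points, usually through a contest: one answer is marked as the best and earns $p_B$ points, and every other answer earns $p_C<p_B$. This *best contribution mechanism* $\mathcal M_B$ asks little of the site. It needs no measurement of quality, only a record of who contributed and who won.

Ghosh and Hummel [6] asked whether such a contest can induce the behavior that the site owner would choose if she could dictate strategies. Their main result [6, Theorem 3.3] is that, with homogeneous effort, suitable values of $p_B$ and $p_C$ make the best symmetric strategy the unique symmetric equilibrium. Symmetry enters this statement twice, and both restrictions are costly. Asymmetric equilibria can exist, and can be worse for the designer than receiving no answers (§3.3). Also, the best symmetric strategy can fall short of the best strategy profile by an unbounded factor (§3.2).

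Can a contest make an optimal outcome its only equilibrium? Ghosh and Hummel show that more general rank-order prizes do not achieve this, and leave the question open [6, §3.3]. It would be easy for a site that measured quality on an absolute scale, since such a site could post a price for quality. We answer it using only the information that $\mathcal M_B$ uses.

**Our Contributions.** We keep the rule that selects the winner, and we keep a constant bonus $\Delta$ for winning. We change only the base reward, which becomes a function of the set of other contributors.

Our main result (Theorem 3.3) concerns homogeneous effort and *score rankings*, a class that includes additive noise, Luce rules and perfect ranking. If the chance of winning is strictly increasing in quality, then for every objective allowed in [6], the optimum over all strategy profiles is the unique Bayes–Nash equilibrium of such a contest, with nonnegative rewards. The symmetric optimum can be implemented uniquely with anonymous rewards, and here it is enough that the better of two answers is more likely to win. This covers all the rankings for which [6] constructs asymmetric equilibria, except the one that ignores quality altogether. For strictly monotone score rankings, the symmetric optimum is reached by iterated strict dominance.

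The proof rests on two inequalities. We choose the base reward so that an agent at her target threshold breaks even when the others comply, and can only benefit when they do not. This brings in everyone above the thresholds. We then show that agents who enter below their thresholds cannot profit in aggregate.

Theorem 3.3 of [6] does not assume that rankings come from scores, so we also treat arbitrary strictly monotone rankings. If the site may submit a random pair of agents for judging, the unrestricted optimum is again the unique equilibrium (Theorem 3.4). If it must rank all contributions together, it can confine all equilibria to any neighborhood of the symmetric optimum, and it obtains exact uniqueness under a slope condition (Theorem 3.5).

For endogenous effort, [6, Theorem 4.4] makes the symmetric optimum *an* equilibrium when the marginal cost of effort is small. For strictly monotone score rankings, we make it the *only* equilibrium under the same cost condition, with nonnegative rewards. If base rewards may be negative, marginal cost need only be bounded relative to the effect of effort on winning (Theorem 4.1).

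### 1.1 Related Work

The closest work is [6], whose model we use. Ghosh and Kleinberg [7] optimize rank-order prizes for agents who choose only whether to participate, restricting attention to symmetric equilibria. Liu and Lu [9] allow prizes to depend on the number of entrants, with the aim of maximizing effort under a budget. In auctions with participation costs, Tan and Yilankaya [11] give conditions for unique and for multiple cutoff equilibria, and Celik and Yilankaya [3] show that optimal cutoffs may be asymmetric.

Using payments contingent on participation to remove coordination failures is an idea of Dybvig and Spatt [4], and it underlies Weyl's insulating tariffs [12]. The difficulty here is that a contributor's payoff depends on the hidden abilities of the other participants, so a payment based on participation cannot fully insulate her. Unique implementation of effort in teams is studied by Winter [13] and by Halac, Lipnowski and Rappoport [8]. Brüstle et al. [1] study equilibrium multiplicity under contracts that depend on the number of individually observed successes. These papers have an absolute signal of performance, which our mechanisms lack. Fleckinger, Martimort and Roux [5] survey collective and relative performance schemes.

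Our results for general rankings use a cancellation familiar from zero-sum polymatrix games [2]. Sandomirskiy and Wincelberg [10] characterize uniqueness of pure coarse correlated equilibria by an inequality of this kind, and apply it to two-player contests. What we add in that part is a choice of rewards that produces the cancellation at prescribed thresholds.

## 2 Model

There are $n\ge2$ agents with private abilities drawn independently from an atomless, strictly increasing distribution $F$ on $[0,1]$. We replace each ability by its quantile, so abilities are uniform. In the *homogeneous effort* model, quality equals ability and contributing costs $c>0$. The *endogenous effort* model is described in §4.

*Actions.* An agent may contribute, rate, or stay out. Rating yields a net payoff $r\ge0$ if someone contributes and $0$ otherwise. Staying out yields $0$. The choice between these two actions affects nobody else, so we merge them into one action, *abstaining*, with the payoff of rating.

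A strategy is a measurable function $\sigma_i:[0,1]\to[0,1]$ giving the probability of contributing at each ability. Strategies that agree almost everywhere are identified. Agent $i$ is *active* if $x_i=\int\sigma_i>0$. The threshold strategy $\theta_i$ contributes exactly at abilities above $\theta_i$. Given *target* thresholds $\theta_1,\dots,\theta_n$, we write $\sigma^*$ for the corresponding profile.

**Mechanisms.** Let $\pi(q;q_S)$ be the probability that a contribution of quality $q$ wins against rival contributions with qualities $q_S=(q_j)_{j\in S}$. The ranking $\pi$ is anonymous and selects exactly one winner. In particular, $\pi(q;q')+\pi(q';q)=1$.

Following [6], we assume that $\pi$ is nondecreasing in $q$, and that at each ability it is continuous in that ability for almost every vector of rival abilities. By dominated convergence, the probability $W_i(a;\sigma)$ that agent $i$ wins if she contributes with ability $a$ is then continuous and nondecreasing in $a$.

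**Definition 2.1.** *A ranking is* strict *if $\pi(q;q_S)$ is strictly increasing in $q$ whenever $S\neq\emptyset$. It is* informative *if $\pi(q;q')>1/2$ whenever $q>q'$.*

*It is a* score ranking *if the winner is the contribution with the highest score $s(q_i,\epsilon_i,\omega)$, where $s$ is nondecreasing in $q_i$, the $\epsilon_i$ are i.i.d., and $\omega$ is an independent common shock. Ties are broken by independent uniform numbers $\xi_i\in[0,1]$. All this noise is independent of the qualities.*

Strict rankings are informative. Strict monotonicity is also what [6] uses to derive threshold best responses. Additive Gaussian noise gives a strict score ranking, as does the Luce rule $v(q_i)/\sum_jv(q_j)$ for positive, continuous, strictly increasing $v$. The ranking of [6, §3.3], which is perfect with probability $\beta$ and random otherwise, is an informative score ranking for every $\beta>0$.

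**Definition 2.2.** *A* contest with contingent base rewards *pays a contributor $i$ the amount $p_i(S)$, where $S$ is the set of other contributors, and pays the winner an additional bonus $\Delta>0$. It is* anonymous *if $p_i(S)$ depends only on $|S|$.*

The mechanism $\mathcal M_B(p_B,p_C)$ is the case $p_i\equiv p_C$ and $\Delta=p_B-p_C$.

**Solution Concept.** An equilibrium is a Bayes–Nash equilibrium, possibly mixed or asymmetric. We write $G_i(a;\sigma)$ for the expected *gain* of agent $i$ with ability $a$ from contributing rather than abstaining. It does not depend on $\sigma_i$.

We also use iterated strict dominance. In each round, an action is deleted for a type if another action does strictly better against all rival strategies that use surviving actions. The game is *dominance solvable* with solution $\sigma^*$ if every type, except possibly a threshold type, is left with only its target action after finitely many rounds. The number of rounds may depend on the type.

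**Mechanism Designer's Objective.** The designer's utility from $m$ contributions with ordered qualities $q^1,\dots,q^m$ is $V(m,q^1,\dots,q^m)$. For each $m$, it is continuous and nondecreasing in the qualities. Its dependence on $m$ is unrestricted. Points cost the designer nothing, and she knows the parameters of the model. A profile is *optimal* if it maximizes $E[V]$ over all profiles, and is a *symmetric optimum* if it does so over symmetric profiles.

## 3 Homogeneous Effort

In §3.1 we construct a contest for given target thresholds and find all its equilibria. We apply this to the designer's problem in §3.2, and show in §3.3 that constant rewards would not suffice.

### 3.1 Equilibrium Analysis

Fix a score ranking and targets $\theta_1,\dots,\theta_n$. Consider agent $i$ with ability exactly $\theta_i$. Let $K(b)$ be the probability that she beats one rival of ability $b$, conditional on $(\epsilon_i,\xi_i,\omega)$. Thus $K$ is a random nonincreasing function with values in $[0,1]$. We suppress its dependence on $i$. By conditional independence,

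$$\pi(\theta_i;b_S)=E\prod_{j\in S}K(b_j).\tag{1}$$

For $j\ne i$, put

$$d_j=\int_{\theta_j}^1\big[K(\theta_j)-K(b)\big]\,db,\qquad\text{so that}\qquad 0\le d_j\le(1-\theta_j)K(\theta_j).$$

**Definition 3.1.** *The contest $\mathcal M^*(\Delta)$ has bonus $\Delta$ and base rewards*

$$p_i(S)=c+r\mathbf 1\{S\ne\emptyset\}-\Delta h_i(S),\qquad h_i(S)=E\Big[\prod_{j\in S}\big(K(\theta_j)-d_j\big)\prod_{j\notin S\cup\{i\}}(1-d_j)\Big].$$

Since $0\le h_i\le1$, all rewards are nonnegative when $\Delta\le c$. If the targets are equal, the contest is anonymous. For example, perfect ranking with a common target $\theta$ gives

$$h_i(S)=\int_0^1(\theta u)^{|S|}\big(1-(1-\theta)u\big)^{n-1-|S|}\,du.$$

Let $H_i(\sigma)$ be the expectation of $h_i(S)$ when the other agents follow $\sigma$. Then

$$G_i(a;\sigma)=\Delta\big[W_i(a;\sigma)-H_i(\sigma)\big].$$

This is continuous and nondecreasing in $a$. It is strictly increasing if $\pi$ is strict and $i$ has an active rival.

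Our first lemma says that compliance by the others is the worst case for a threshold type.

**Lemma 3.1** (Threshold types). *In $\mathcal M^*(\Delta)$, the following hold for every $i$ and $\sigma$.*

*(a) $G_i(\theta_i;\sigma)\ge0=G_i(\theta_i;\sigma^*)$. In particular, $\sigma^*$ is an equilibrium.*

*(b) Suppose that $\sigma_j\ne\sigma_j^*$ for some $j\ne i$. Then $G_i(\theta_i;\sigma)>0$ if $\pi$ is strict and all agents other than $i,j$ are inactive. The same holds if $\pi$ is informative and all targets equal some $\theta\in(0,1)$.*

*(c) If $\pi$ is strict and $\theta_j<1$ for some $j\ne i$, then $G_i(a;\sigma)>0$ for all $a>\theta_i$.*

*Proof.* By (1) and independence of the agents' decisions, $W_i(\theta_i;\sigma)=E\prod_{j\ne i}A_j$ and $H_i(\sigma)=E\prod_{j\ne i}B_j$, where

$$A_j=1-x_j+\int\sigma_j(b)K(b)\,db,\qquad B_j=1-x_j+x_jK(\theta_j)-d_j.$$

We have $B_j\ge K(\theta_j)-d_j\ge\theta_jK(\theta_j)\ge0$. Moreover,

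$$A_j-B_j=\int\big[\sigma_j(b)-\sigma_j^*(b)\big]\big[K(b)-K(\theta_j)\big]\,db\ge0,\tag{2}$$

because both brackets are nonnegative below $\theta_j$ and nonpositive above it. The integral vanishes when $\sigma_j=\sigma_j^*$. This proves (a).

For (b), the inequalities $0\le B_l\le A_l$ give

$$G_i(\theta_i;\sigma)\ge\Delta\,E\Big[(A_j-B_j)\prod_{l\ne i,j}A_l\Big].$$

Taking expectations in (2),

$$E[A_j-B_j]=\int|\sigma_j(b)-\sigma_j^*(b)|\;|\pi(\theta_i;b)-\pi(\theta_i;\theta_j)|\,db,$$

which is positive in both cases. It remains to check that $A_l>0$ almost surely for $l\ne i,j$. In the first case $A_l=1$. In the second, $A_l\ge\theta K(\theta)$. Given $\omega$, two contributions of ability $\theta$ have i.i.d. pairs (score, tie-breaker), so $K(\theta)$ is uniform on $[0,1]$ and is almost surely positive.

For (c), if $i$ has an active rival, use (a) and strict monotonicity. Otherwise $\sigma_j=0\ne\sigma_j^*$, and (b) applies. □

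Call a contributor an *intruder* if her ability is below her target. An intruder may profit from meeting other intruders. The next lemma shows that intruders cannot profit as a group.

**Lemma 3.2** (Intruders). *Suppose that under $\sigma$ every agent contributes at all abilities above her target. Then*

$$H_i(\sigma)=E\,\pi\big(\theta_i;(\max\{a_j,\theta_j\})_{j\in S}\big),\tag{3}$$

*where $S$ is the random set of contributors other than $i$, and*

$$\sum_i\int_0^{\theta_i}\sigma_i(a)\,G_i(a;\sigma)\,da\le0.\tag{4}$$

*Proof.* Under the hypothesis, $B_j=1-x_j+\int\sigma_j(b)K(\max\{b,\theta_j\})\,db$. Together with (1), this gives (3).

Now draw the abilities, the entry decisions and the noise. The probability that the winner is an intruder is

$$\sum_i\int_0^{\theta_i}\sigma_i(a)W_i(a;\sigma)\,da.$$

Keep the same draws, but raise each intruder's quality to her target. By (3), the probability that one of these agents now wins is

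$$\sum_i\int_0^{\theta_i}\sigma_i(a)H_i(\sigma)\,da.$$

The intruders' scores have weakly increased, and the other scores and all tie-breakers are unchanged. So if an intruder won before the change, an intruder wins after it. The first probability is therefore at most the second, which is (4). □

**Theorem 3.1** (Uniqueness). *Let $\pi$ be a score ranking and $\Delta>0$. Then $\sigma^*$ is the only equilibrium of $\mathcal M^*(\Delta)$ in each of the following cases:*

*(i) $\pi$ is strict and the targets in $[0,1]$ are arbitrary;*

*(ii) $\pi$ is informative and all targets equal some $\theta\in(0,1)$.*

*Proof.* Let $\sigma$ be an equilibrium, so that $\sigma_iG_i\ge0$ almost everywhere. If all agents contribute above their targets, then (4) forces

$$\sigma_i(a)\,G_i(a;\sigma)=0\quad\text{for every $i$ and almost every }a<\theta_i.\tag{5}$$

Note also that, by continuity, an agent whose gain is positive at even one ability must be active.

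(i) Suppose first that at least two agents are active. Then every $G_i$ is strictly increasing. By Lemma 3.1(a), all agents contribute above their targets, so (5) holds. Each $G_i$ has at most one zero, and hence $\sigma=\sigma^*$.

Otherwise, we may assume that agents $2,\dots,n$ are inactive. If $\sigma_1\ne\sigma_1^*$, Lemma 3.1(b) gives $G_2(\theta_2;\sigma)>0$, a contradiction. So $\sigma_1=\sigma_1^*$. Suppose next that $\theta_j<1$ for some $j\ge2$. If agent 1 is active, then $G_j$ is strictly increasing and hence positive above $\theta_j$, a contradiction. If agent 1 is inactive, Lemma 3.1(b) gives $G_1(\theta_1;\sigma)>0$, again a contradiction. Thus $\theta_j=1$ for all $j\ge2$, and $\sigma=\sigma^*$.

(ii) We first show that $G_i(a;\sigma)>0$ for $a>\theta$. If some rival departs from $\sigma^*$, this follows from Lemma 3.1(b). If none does, consider the event that a given rival is the only other contributor and has ability in $(\theta,a)$. It gives

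$$G_i(a;\sigma)=G_i(a;\sigma^*)-G_i(\theta;\sigma^*)\ge\Delta\,\theta^{n-2}\int_\theta^a\big[\pi(a;b)-\pi(\theta;b)\big]\,db>0,$$

since $\pi(a;b)>1/2>\pi(\theta;b)$ on this interval. So (5) holds.

If $\sigma_j\ne\sigma_j^*$ for some $j$, then $G_i(\theta;\sigma)>0$ for $i\ne j$ by Lemma 3.1(b). Types of agent $i$ just below $\theta$ then contribute and have positive gain, contradicting (5). □

For a strict ranking and a common target, agents do not need correct beliefs about each other's strategies to arrive at this outcome.

**Theorem 3.2** (Dominance). *If $\pi$ is a strict score ranking and all targets equal $\theta\in(0,1)$, then $\mathcal M^*(\Delta)$ is dominance solvable with solution $\sigma^*$.*

*Proof.* Target actions are never deleted, since $\sigma^*$ is an equilibrium. By Lemma 3.1(c), the first round deletes abstention for all types above $\theta$. Suppose that contributing has also been deleted for all types below some $L<\theta$, where initially $L=0$. For a surviving profile $\sigma$ and $a\in[L,\theta)$, equation (3) gives

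$$G_i(a;\sigma)/\Delta=E\big[\pi(a;a_S)-\pi\big(\theta;(\max\{a_j,\theta\})_{j\in S}\big)\big].$$

We claim that the bracket is nonpositive if no contributing rival has ability in $[L,a)$. Let $J$ be the set of rival intruders. Lowering their qualities to $a$ can only help $i$. The members of $J\cup\{i\}$ then have equal qualities, so each wins with the same probability. Raising all their qualities from $a$ to $\theta$ weakly increases the probability that one of them wins, and hence the probability that $i$ wins. This proves the claim.

The excluded event has probability at most $(n-1)(a-L)$, and the bracket is at most $1$. The event that all rivals have ability above $\theta$ contributes $-\gamma(a)$ to the expectation, where

$$\gamma(a)=\int_{[\theta,1]^{n-1}}\big[\pi(\theta;b)-\pi(a;b)\big]\,db.$$

Therefore $G_i(a;\sigma)/\Delta\le(n-1)(a-L)-\gamma(a)$.

The function $\gamma$ is positive and decreasing on $[0,\theta)$. Given $\theta'<\theta$, each round thus advances $L$ to at least $\min\{\theta',L+\gamma(\theta')/n\}$. So $L$ reaches $\theta'$ in finitely many rounds. □

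### 3.2 Implementability

The following lemma is the argument of [6, Lemma 3.2], applied to each agent separately.

**Lemma 3.3.** *Some threshold profile is optimal, and some common threshold is a symmetric optimum.*

*Proof.* Replace each $\sigma_i$ by the threshold $1-x_i$. This preserves symmetry if it is present, and it preserves the distribution of the set of contributors. Conditional on that set, the contributors' qualities are independent, and each improves in the sense of first-order stochastic dominance. So $E[V]$ does not decrease. Since $V$ is bounded, $E[V]$ is continuous in the thresholds, and it attains a maximum on $[0,1]^n$ and on the diagonal. □

The two benchmarks can be far apart. Let $n$ be even and $V=\mathbf 1\{m=n/2\}$. An optimal profile achieves $1$, while a symmetric profile achieves at most $\binom n{n/2}2^{-n}=O(n^{-1/2})$.

We can now state the main result.

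**Theorem 3.3.** *Consider homogeneous effort with any $V$, any $c>0$ and $r\ge0$, and a score ranking $\pi$. Fix any bonus $\Delta\in(0,c)$.*

*(i) If $\pi$ is strict, there are nonnegative contingent base rewards for which the contest has exactly one equilibrium, and this equilibrium maximizes $E[V]$ over all strategy profiles.*

*(ii) If $\pi$ is informative, there are nonnegative anonymous base rewards for which the contest has exactly one equilibrium, and this equilibrium is a symmetric optimum. If $\pi$ is strict, this contest is dominance solvable.*

*Proof.* Take the targets given by Lemma 3.3 and apply Theorems 3.1 and 3.2 to $\mathcal M^*(\Delta)$. This leaves only part (ii) with $\theta\in\{0,1\}$. For $\theta=0$, a constant base reward above $c+r$ makes contributing strictly dominant. For $\theta=1$, a base reward of zero makes abstaining strictly dominant, since $\Delta<c$. □

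Part (i) cannot in general be achieved anonymously. Permuting the agents in an equilibrium of an anonymous contest gives another equilibrium, so a unique equilibrium must be symmetric.

**Implementation for General Rankings.** The construction above uses the product formula (1). The next two results, proved in Appendix A, do not assume a score ranking. The first lets the site choose which contributions are compared.

**Theorem 3.4.** *Consider homogeneous effort, any strict ranking and any $\Delta\in(0,c)$. There is a single-winner contest with bonus $\Delta$ and nonnegative rewards whose unique equilibrium is an optimal profile. It applies $\pi$ only to the contributions of a randomly drawn pair of agents, and its base rewards depend on that pair and on the set of contributors.*

The second keeps the original winner and lets both prizes depend on the number $m$ of contributions. Constant rewards already handle the common targets $0$ and $1$, so we take an interior target. Define $\varphi(a)=\int_\theta^1\pi(a;b)\,db$.

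**Theorem 3.5.** *Consider homogeneous effort, any strict ranking, a common target $\theta\in(0,1)$ and any $\eta>0$. There are rewards $p_B(m)>p_C(m)\ge0$ for which $\sigma^*$ is an equilibrium and every equilibrium consists of thresholds within $\eta$ of $\theta$. If*

$$\liminf_{a\to\theta}\frac{\varphi(a)-\varphi(\theta)}{a-\theta}>0,\tag{6}$$

*the rewards can be chosen so that $\sigma^*$ is the only equilibrium.*

Condition (6) concerns only comparisons between two contributions. It holds whenever $\varphi$ has a positive derivative at $\theta$.

### 3.3 Asymmetric Equilibria

The asymmetric equilibria in [6, Theorem 3.5] are constructed for mixtures of perfect and random ranking. One might hope to avoid them with constant rewards and a better ranking. When rating is rewarded, this can fail for every ranking.

**Proposition 3.1.** *Let $r>0$, and let $\theta<1$ satisfy $\theta^{n-1}\ge(c+r)/(c+2r)$. For any ranking, if the common threshold $\theta$ is an equilibrium of $\mathcal M_B(p_B,p_C)$ with $p_B>p_C\ge0$, then so is the profile in which agent 1 always contributes and the others always rate.*

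*Proof.* Types above $\theta$ contribute, so $p_B\ge c$. A contributor is alone with probability $\theta^{n-1}$, and types below $\theta$ abstain, so

$$p_B\theta^{n-1}\le c+r(1-\theta^{n-1})\le(c+r)\theta^{n-1}.$$

Hence $0\le p_B-c\le r$. In the proposed profile, agent 1 earns $p_B-c$ and would earn $0$ by abstaining. Every other agent earns $r$ and would earn at most $p_B-c$ by contributing. □

For $V=\sum_k(q^k-\theta)$, the common threshold $\theta$ is the only optimal profile, and its value is $n(1-\theta)^2/2>0$. The second equilibrium has value $1/2-\theta$, which is negative because $\theta\ge\theta^{n-1}>1/2$.

## 4 Endogenous Effort

A contributor now also chooses an effort $e\in[0,1]$. She pays a cost $c(e)\ge0$ and produces quality $q(a,e)$. Both functions are continuous and strictly increasing in each argument. The designer prefers full effort from every contributor, so by Lemma 3.3 both of her benchmarks are attained by thresholds with $e=1$.

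Let $\mathcal M^*(\Delta)$ be the contest of Definition 3.1, computed for cost $c(1)$ and qualities $q(a,1)$. Put

$$\rho=\min_i\Big(1-\prod_{j\ne i}\theta_j\Big).$$

This is positive exactly when at least two agents are meant to be active. We assume that there is a finite $\Lambda>0$ such that

$$c(1)-c(e)\le\Lambda\big[\pi(q(a,1);q_S)-\pi(q(a,e);q_S)\big]\tag{7}$$

for all $a$, all $e$ and all nonempty vectors $q_S$ of feasible qualities. By compactness, such a $\Lambda$ exists if $c$, $q$ and $\pi$ are continuously differentiable, $\partial q/\partial e>0$, and $\partial\pi/\partial q>0$ whenever there is a rival. Additive Gaussian noise meets these conditions on $\pi$.

**Theorem 4.1.** *Let $\pi$ be a strict score ranking satisfying (7), and suppose that $\rho\Delta>\Lambda$. Then the only equilibrium of $\mathcal M^*(\Delta)$ is $\sigma^*$ with full effort. If all targets equal some $\theta\in(0,1)$, the game is dominance solvable. All rewards are nonnegative if $\Delta\le c(1)$.*

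*Proof.* Take $a>\theta_i$ and any strategies of the rivals. If all rival contributors exerted full effort, then by Lemma 3.1(c), contributing with full effort would be strictly better than abstaining. Lower effort by rivals weakly raises the probability that $i$ wins, and changes neither her base reward nor her payoff from abstaining. So abstention is strictly dominated for all types above their targets.

After this deletion, every agent faces a rival contribution with probability at least $\rho$. By (7), raising effort from $e<1$ to $1$ increases a contributor's expected payoff by at least

$$\Big(\frac{\rho\Delta}{\Lambda}-1\Big)\big(c(1)-c(e)\big)>0.$$

So the second round deletes all efforts below $1$. The remaining profiles are profiles of the homogeneous effort game, and Theorems 3.1(i) and 3.2 apply. The last assertion follows from $h_i\le1$. □

*Comparison with the earlier cost condition.* For a common target $\theta<1$, we have $\rho=1-\theta^{n-1}$. The hypothesis of [6, Theorem 4.4] is that, whenever there is a rival,

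$$c'(e)\le\frac{\partial q}{\partial e}\frac{\partial\pi}{\partial q}\,(p_B-p_C)\,\rho\qquad\text{with }p_B=c(0).$$

Since $p_B-p_C\le c(0)$, integration gives (7) with $\Lambda=\rho\,c(0)$. The bonus $\Delta=c(1)$ then meets both conditions of Theorem 4.1. For strict score rankings, this hypothesis therefore yields a unique equilibrium with nonnegative rewards. More generally, nonnegative rewards suffice whenever $\Lambda<\rho\,c(1)$.

*Negative rewards.* For larger $\Lambda$, the theorem uses a large bonus, and contributors who do not win may lose points. This cannot always be avoided within Definition 2.2. Suppose that $c(0)=r=0$ and the common target is interior. If base rewards were nonnegative, a type below $\theta$ would earn at least $\Delta\theta^{n-1}>0$ against $\sigma^*$ by contributing with no effort.

## 5 Discussion

For strict score rankings and homogeneous effort, a record of who contributed and who won is enough to remove both symmetry restrictions from the implementation theorem of [6]. The price is a schedule of base rewards in place of a single number, so we do not retain the freedom in [6] to prescribe the ratio $p_B/p_C$. The schedule depends on the ability distribution, the costs and the ranking noise, and it treats agents differently when the target is asymmetric.

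Two questions remain open. For strict rankings that do not come from scores, we do not know whether exact uniqueness is always possible without restricting the comparison to a pair or assuming (6). We have also proved dominance solvability only for common targets.

## A Proofs for General Rankings

Let $\pi$ be strict. For $i\ne j$, define

$$\kappa_{ij}=\int_{\theta_j}^1\big[\pi(\theta_i;\theta_j)-\pi(\theta_i;b)\big]db,\qquad g_{ij}(a;\sigma_j)=\kappa_{ij}+\int\sigma_j(b)\big[\pi(a;b)-\pi(\theta_i;\theta_j)\big]db.$$

Then $0\le\kappa_{ij}\le\pi(\theta_i;\theta_j)$, and

$$g_{ij}(a;\sigma_j^*)=\int_{\theta_j}^1\big[\pi(a;b)-\pi(\theta_i;b)\big]db.$$

This has the sign of $a-\theta_i$ if $\theta_j<1$, and is zero if $\theta_j=1$. Write

$$\delta_i=\sigma_i^*-\sigma_i,\qquad D_{ij}(\sigma_i)=\int\delta_i(a)\,g_{ij}(a;\sigma_j^*)\,da.$$

Thus $D_{ij}\ge0$, with strict inequality if $\theta_j<1$ and $\sigma_i\ne\sigma_i^*$.

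**Lemma A.1.** *For any profile $\sigma$ and any weights $w_{ij}=w_{ji}$,*

$$\sum_i\sum_{j\ne i}w_{ij}\int\delta_i(a)\,g_{ij}(a;\sigma_j)\,da=\sum_i\sum_{j\ne i}w_{ij}D_{ij}(\sigma_i).$$

*Proof.* The integral on the left equals

$$D_{ij}(\sigma_i)-\iint\delta_i(a)\delta_j(b)\big[\pi(a;b)-\pi(\theta_i;\theta_j)\big]\,da\,db.$$

The double integrals for $(i,j)$ and $(j,i)$ cancel, because $\pi(a;b)+\pi(b;a)=1$. □

Under any mechanism, agent $i$ gains $\int\delta_iG_i$ by switching from $\sigma_i$ to $\sigma_i^*$. Every equilibrium therefore satisfies

$$\sum_i\int\delta_i(a)\,G_i(a;\sigma)\,da\le0.\tag{8}$$

*Proof of Theorem 3.4.* Take optimal targets. If they all equal $1$, base rewards of zero suffice, so assume otherwise.

After the agents act, draw a pair $P$ of agents uniformly at random. If some member of $P$ contributed, let $\pi$ choose the winner among the contributing members. Otherwise choose uniformly among all contributors. Pay each contributor $i$ the base reward $c+r\mathbf 1\{S\ne\emptyset\}-\Delta z_i$, where $z_i$ is defined as follows.

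- If $P=\{i,j\}$ and $j$ contributed, then $z_i=\pi(\theta_i;\theta_j)-\kappa_{ij}$.
- If $P=\{i,j\}$ and $j$ abstained, then $z_i=1-\kappa_{ij}$.
- If $i\notin P$, then $z_i$ is her probability of winning given $P$ and $S$, which is $0$ or $1/(|S|+1)$.

The rewards are nonnegative since $z_i\le1$, and

$$G_i(a;\sigma)=\Delta\binom n2^{-1}\sum_{j\ne i}g_{ij}(a;\sigma_j).$$

Hence $\sigma^*$ is an equilibrium. In any equilibrium $\sigma$, Lemma A.1 and (8) force every $D_{ij}(\sigma_i)$ to vanish. If at least two targets are below $1$, this gives $\sigma=\sigma^*$.

If only one target, say $\theta_1$, is below $1$, it shows that agents $2,\dots,n$ are inactive. Then $G_2(1;\sigma)$ is a positive multiple of

$$g_{21}(1;\sigma_1)=\int|\delta_1(b)|\;|\pi(1;b)-\pi(1;\theta_1)|\,db.$$

Since agent 2 is inactive and her gain is continuous, this cannot be positive. So $\sigma_1=\sigma_1^*$ as well. □

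*Proof of Theorem 3.5.* The targets are equal, so we drop the subscripts on $\kappa$, $g$ and $D$. We identify a threshold strategy with its threshold. Thus

$$D(t)=\int_\theta^t[\varphi(a)-\varphi(\theta)]\,da.$$

*The rewards.* Consider a contributor who faces $k$ rival contributions, and let $I$ be the indicator that she wins. Set $M=(2-W_i(\theta;\sigma^*))/\theta^{n-1}\ge1$, and define

$$X=\begin{cases}(n-1)\kappa,&k=0,\\ I-\tfrac12+\kappa,&k=1,\\ 0,&k\ge2,\end{cases}\qquad\qquad Y=I-2+M\mathbf 1\{k=0\}.$$

For $\varepsilon\in(0,1]$, pay her $c+r\mathbf 1\{k\ge1\}+\frac c3(X+\varepsilon Y)$. This amount is positive, depends only on $k$ and $I$, and is strictly increasing in $I$. Her gain satisfies

$$\frac3c\,G_i(a;\sigma)=\sum_{j\ne i}w_{ij}\,g(a;\sigma_j)+\varepsilon\,y_i(a;\sigma),\tag{9}$$

where

$$w_{ij}=\prod_{l\ne i,j}(1-x_l),\qquad y_i(a;\sigma)=W_i(a;\sigma)-2+M\prod_{j\ne i}(1-x_j).$$

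Since $y_i(a;\sigma^*)=W_i(a;\sigma^*)-W_i(\theta;\sigma^*)$, the profile $\sigma^*$ is an equilibrium. The gain is strictly increasing in $a$ if some rival is active, and is a positive constant otherwise. So every equilibrium is a threshold profile $t$, with $1-x_i=t_i$.

*An inequality for equilibria.* We have $\delta_i(a)y_i(a;\sigma^*)\ge0$. The variable $Y$ takes values in an interval of length $M+1$, and the rivals' decisions under $t$ and $\sigma^*$ differ with probability at most $\sum_j|t_j-\theta|$. Therefore

$$|y_i(a;t)-y_i(a;\sigma^*)|\le(M+1)\sum_j|t_j-\theta|.$$

Combining this with (8), (9) and Lemma A.1 gives

$$\sum_i\Big(\sum_{j\ne i}w_{ij}\Big)D(t_i)\le\varepsilon(M+1)\Big(\sum_i|t_i-\theta|\Big)^2.\tag{10}$$

*Convergence.* Take any sequence of equilibria with $\varepsilon\to0$ and $t\to\bar t$. Let $Z=\{i:\bar t_i=0\}$, and suppose that $Z$ contains two distinct agents $i$ and $j$.

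The function $g(a;s)$ is continuous in $a$ and Lipschitz in the threshold $s$, uniformly in $a$. Also,

$$g(0;0)=\int_0^\theta\big[\pi(0;b)-\tfrac12\big]db+\int_\theta^1\big[\pi(0;b)-\pi(\theta;b)\big]db<0.$$

Evaluate (9) at $a=t_i$. For $l\in Z\setminus\{i\}$, we have $g(t_i;t_l)\to g(0;0)$. For $l\notin Z$, we have $w_{il}=w_{ij}\,t_j/t_l$ with $t_j/t_l\to0$, and $g$ is bounded. So the sum in (9) is eventually at most $w_{ij}\,(g(0;0)+o(1))\le0$. Moreover, eventually $y_i(t_i;t)\le-1+Mt_j<0$. Hence $G_i(t_i;t)<0$. This is impossible, because $t_i<1$, the gain is continuous, and types just above $t_i$ contribute.

Thus $|Z|\le1$. For each $i$, we can then choose $j\ne i$ with $Z\subseteq\{i,j\}$, so $\sum_{j\ne i}w_{ij}$ has a positive limit. By (10), $D(\bar t_i)=0$, and therefore $\bar t_i=\theta$ for all $i$. By compactness, all equilibria lie within $\eta$ of the target when $\varepsilon$ is small enough.

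*Uniqueness.* Under (6), there is $\alpha>0$ with $D(s)\ge\alpha(s-\theta)^2$ for $s$ near $\theta$. Near the target, the sums $\sum_{j\ne i}w_{ij}$ are bounded below by some $w>0$. For small $\varepsilon$, inequality (10) and the Cauchy–Schwarz inequality show that every equilibrium satisfies

$$\alpha w\sum_i(t_i-\theta)^2\le\varepsilon n(M+1)\sum_i(t_i-\theta)^2.$$

If also $\varepsilon<\alpha w/(n(M+1))$, this forces $t_i=\theta$ for all $i$. □
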